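\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\ent}{\mathrm{in}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\clr}{\mathsf{clear}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Large Random Hybrid Gene Regulatory Networks Are Turing-Powerful with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Large Random Hybrid Gene Regulatory Networks}
\institute{}
\maketitle

\begin{abstract}
Hybrid gene regulatory networks (HGRNs) can simulate Turing machines, but the known simulation needs celerities that satisfy exact equations. We show that large random networks compute as well. If the celerities of a HGRN on $n$ genes are independent and uniform in $[-1,1]$, then with probability tending to 1 doubly exponentially fast in $n$, it simulates a universal counter machine forever and without error. The probability also tends to 1 for the HGRN induced by a complete influence graph with loops and independent standard Gaussian weights. The input is supplied as a small open box of initial states, computed from the celerities. In both models it follows that, with probability tending to 1, the reachability problem of the single network that was drawn is undecidable, and an open set of its states starts deterministic chaotic trajectories.
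\end{abstract}

\section{Introduction}

Hybrid gene regulatory networks (HGRNs) \cite{behaegel,cornillon} add time to the discrete models of Thomas \cite{thomas}. Every discrete state carries a constant velocity vector, its celerity, and trajectories slide along boundaries that they cannot cross. Apart from sliding, HGRNs resemble the systems with piecewise-constant derivatives of \cite{PCD}.

The basic verification task for such a model is reachability. Sun, Folschette and Magnin \cite{SFM} treat it for regular trajectories. Wurm and Sun \cite{WS} prove that it is undecidable in general, by building a HGRN for each Turing machine. They also ask how likely irregular behavior is, and study the probability of indeterminism in a random HGRN as the number of genes grows. Their simulation multiplies by exactly $2$ and exactly $\frac12$, which a random network does with probability 0. Since real celerities are never tuned in this way, one could hope that undecidability is confined to a negligible set of networks.

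This hope is common in the theory of hybrid systems. Moore \cite{moore} conjectured that finite-dimensional universal systems are neither stable nor generic. On compact domains, reachability is decidable when its answer is insensitive to small noise \cite{AB,franzle}, and Axiom A diffeomorphisms are not robustly universal in the sense of \cite{CR}. The closest negative results that we know are of three kinds. Undecidability survives a blurring of the trajectories of an exactly specified automaton \cite{HR}. It holds for timed automata with irrational constants, when a constant can be reused exactly \cite{miller}. It also survives perturbations of the dynamics if the state space is unbounded \cite{GZ}. None of these concerns a bounded system whose parameters are all drawn at random.

We show that for large HGRNs, the negligible set is the set of networks that do \emph{not} compute. We call a single network Turing-powerful if it simulates a universal machine from open boxes of initial states that are computable from the input and the celerities (Definition \ref{def:TP}). Our contributions are:
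\begin{itemize}
\item We construct a nonempty open set of Turing-powerful HGRNs on a fixed number of genes. Every celerity in every discrete state may be perturbed independently (Theorem \ref{thm:open}).
\item We prove that a HGRN with $n$ genes, at least two levels per gene and independent uniform celerities in $[-1,1]$ is Turing-powerful with probability at least $1-\exp(-\alpha\beta^n)$ for large $n$, where $\alpha>0$ and $\beta>1$ (Theorem \ref{thm:uniform}).
\item We prove that the probability also tends to 1 for HGRNs induced by a complete influence graph with loops and independent standard Gaussian weights, although these have only $n^2$ parameters (Theorem \ref{thm:induced}). Whether induced HGRNs can be Turing-powerful at all is the first open question of \cite{WS}.
\item We conclude that in both models, undecidable reachability and deterministic chaos occur with probability tending to 1 (Corollary \ref{cor}).
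\end{itemize}
These are statements about typical networks, not about typical initial states, and our constants are far from biological sizes. The celerities are arbitrary but constant in time, so there is no conflict with the results on noise. Nor do we make a claim about generic smooth systems.

The main difficulty is that a bounded system needs unbounded precision, while every operation of a perturbed network is slightly wrong. We arrange for the errors to cancel exactly. If a linear map satisfies $I+\Theta+\Theta^2+\Theta^3=0$, then $a\mapsto\Theta a+v$ has order four, whatever the error $v$ is. Sliding lets us realize such a $\Theta$ without any tuning.

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:open} constructs the open set. Sections \ref{sec:random} and \ref{sec:induced} find a member of this set inside a random network and show that the other genes leave it undisturbed. Section \ref{sec:concl} lists what remains open.

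\section{Preliminaries and Turing-Powerful Networks}\label{sec:prelim}

We use the model of \cite{SFM,WS}.

\begin{definition}[HGRN]
A HGRN on $n$ genes consists of the set of \emph{discrete states} $E=\prod_{i=1}^n\{0,\dots,L_i\}$, where $L_i\ge1$, and a \emph{celerity function} $c:E\to\R^n$. A \emph{hybrid state} is a pair $(\pi,d)\in[0,1]^n\times E$. The \emph{boundaries} of $d$ are the faces $\pi_i=0$ and $\pi_i=1$.
\end{definition}

We call a boundary a \emph{threshold} if another discrete state lies behind it, and an \emph{outer wall} otherwise.

\begin{definition}[Trajectory]
A threshold of gene $i$ between $d$ and $d'$ is an \emph{output boundary} of $d$ if both $c(d)_i$ and $c(d')_i$ point strictly from $d$ to $d'$. A trajectory that lies on output boundaries crosses one of them in zero time, and this rule is then applied again in the new state. If it lies on none, time passes and $\pi$ moves with velocity $c(d)$, except that a coordinate pushed against a boundary stays there. A trajectory is \emph{chaotic} if its sequence of discrete states is infinite and not eventually periodic.
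\end{definition}

Indeterminism arises when several output boundaries are available at once. This will never happen on our trajectories.

\begin{definition}[Induced HGRN]
An \emph{influence graph} assigns a weight $\rho(i,j)\in\R$ to every ordered pair of genes, including the loops $i=j$. It \emph{induces} the HGRN with $E=\{0,1\}^n$ and $c(d)_j=\sum_i\rho(i,j)(2d_i-1)$.
\end{definition}

Fix a deterministic two-counter machine $\M$ such that halting from the counter values $(\nu,0)$ is complete for the recursively enumerable sets \cite{minsky}. We call $\nu$ the input. The instructions are increments, decrements, zero tests and one halting instruction, which repeats forever. Only positive counters are decremented. By reserving the input $0$ for a loop that moves an ever larger number between the counters, we may assume that the sequence of instructions on this input is not eventually periodic.

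\begin{definition}[Turing-powerful HGRN]\label{def:TP}
A HGRN is \emph{Turing-powerful} if each instruction of $\M$ can be attached as a label to its own discrete state so that the following holds. There is an algorithm which, given $\nu$ and access to arbitrarily good rational approximations of the celerities, computes a nonempty open rational box $S_\nu$ inside a discrete state. Each point of $S_\nu$ starts exactly one maximal trajectory, and it is defined for all times. The labels that it meets are the instructions executed by $\M$ on input $\nu$, in order, each repeated a fixed number of times.

The HGRN is \emph{stably} Turing-powerful if all HGRNs with sufficiently close celerities are Turing-powerful.
\end{definition}

In particular, the state labelled with the halting instruction is reachable from $S_\nu$ if and only if $\M$ halts on $\nu$.

\section{Turing completeness on an open set}\label{sec:open}

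We proceed in three steps: from affine maps to timers, from timers to switched systems, and from these to genes.

For $a=(a_1,a_2,a_3)\in\R^3$ put $a_0=0$. A map $\phi$ from $\{0,1,2,3\}$ to itself defines a linear map $\Theta_\phi$ by $(\Theta_\phi a)_k=a_{\phi(k)}-a_{\phi(0)}$. We use six affine maps of $\R^3$, called \emph{primitives}. Their translation parts are arbitrary, and their linear parts are as follows, where $k\in\{1,2\}$.
\begin{itemize}
\item $R$ has linear part $\Theta_{\phi_R}$, where $\phi_R$ maps $0,1,2,3$ to $1,2,3,0$.
\item $T$ has linear part $\Theta_{\phi_T}$, where $\phi_T$ maps $0,1,2,3$ to $1,2,0,1$.
\item $P_k$ has linear part $\Theta_{\phi_{P_k}}$, where $\phi_{P_k}$ exchanges $k$ and $3$.
\item The linear part of $J_k$ maps $(a_k,a_3)$ to $(\lambda_ka_3,a_k/\lambda_k)$ for some $\lambda_k>0$, and fixes $a_{3-k}$.
\end{itemize}

\begin{lemma}\label{lem:algebra}
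Every affine map with linear part $\Theta_{\phi_R}$ has order four. There are words $I_k,D_k$ in the primitives, independent of the translation parts and of the $\lambda_k$, with the following effect. The word $I_k$ acts on $a_k$ by an affine map $\psi_k$ of slope $\lambda_k^{-2}$, and $D_k$ acts on $a_k$ by $\psi_k^{-1}$. Both fix $a_{3-k}$ and replace $a_3$ by a constant.
\end{lemma}

\begin{proof}
The map $\Theta=\Theta_{\phi_R}$ is the cyclic shift on $\R^4$ modulo constant vectors. Hence $I+\Theta+\Theta^2+\Theta^3=0$, which gives the first claim. Likewise, $T$ acts on $(a_1,a_2)$ as an affine map of order three, and it makes $a_3$ constant. So $T^3$ fixes $a_1,a_2$ and makes $a_3$ constant.

Let $F$ be $P_k$ or $J_k$. Then $F^2$ is a translation, so $(RF^2)^4=\mathrm{id}$, and $F^{-1}=(RF^2)^3RF$ is a word in the primitives. Hence so are $K_k=P_kJ_kP_k^{-1}J_k^{-1}$ and its inverse. On $(a_k,a_3)$, the linear part of $K_k$ is $\mathrm{diag}(\lambda_k^{-2},\lambda_k^2)$. On $a_{3-k}$, both $P_k$ and $J_k$ act as translations, so $K_k$ acts trivially. Take $I_k=T^3K_k$ and $D_k=T^3K_k^{-1}$.\done
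\end{proof}

\begin{definition}[Timer system]
A \emph{timer system} has finitely many timers $y_i$ and a \emph{gear} $\mu\in\{0,1\}$. Timer $i$ decreases at a rate $r_i^\mu>0$. When it reaches $0$ it \emph{fires}, and the \emph{event} $e=(\mu,i)$ takes place: the gear becomes $\mu_e$, each timer $j$ in a set $C_e\not\ni i$ is \emph{set} to a number $v_{e,j}$, and a number $v_{e,j}$ is \emph{added} to each timer $j\notin C_e$.

A \emph{$\delta$-perturbation} changes every $r_i^\mu$ and every $v_{e,j}$, including those equal to $0$, by at most $\delta$. A run is \emph{clean} if it is infinite, no two timers fire together, and all timers lie in $(\frac12,200)$ at the start and after each event.
\end{definition}

For the timer that fires, setting and adding are the same thing. Storing a counter as a geometrically small phase difference between clocks is a classical device, see \cite{HKPV}. The point of the next lemma is that it can be done although every event disturbs every timer.

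\begin{lemma}\label{lem:timer}
There are a timer system with rational data, $r^0_i=1$ and $r^1_i\in\{\frac12,1\}$, a distinguished timer for each instruction of $\M$, and $\delta>0$ with the following property. For every $\delta$-perturbation and every $\nu$, one can compute from $\nu$ and the perturbed data a nonempty open rational box of timer values such that every run starting there in gear $0$ is clean. On this run the distinguished timers fire only in gear $0$, and they list the instructions executed by $\M$ on input $\nu$, each four times.
\end{lemma}

\begin{proof}
\emph{The program.} We turn $\M$ into a directed graph of \emph{lines}. Each line $\ell$ carries a primitive $f(\ell)$. An increment or decrement of counter $k$ becomes a path that spells $I_k$ or $D_k$ in the order of application. The halting instruction becomes a cycle of four lines carrying $R$.

A zero test of counter $k$ begins with two lines carrying $R$. The second has two successors $\ell^<$ and $\ell^>$, called siblings, and each of them begins a further path of two lines carrying $R$. The path of $\ell^>$ leads to the next instruction for counter value zero, and that of $\ell^<$ to the other one. A test thus applies $R^4=\mathrm{id}$. Note that two steps from a line $\ell$ never lead to $\ell$ or to a successor of $\ell$.

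\medskip\noindent\emph{The timers.} A \emph{type} is a primitive or a line. Put $\phi_\ell=\phi_R$ for lines and $\phi_{J_k}=\mathrm{id}$. There are timers $b_0,\dots,b_3,w_1,w_2$, and for each type $f$ there are timers $p^f_0,\dots,p^f_3$ and a \emph{control timer} $g^f$. All rates are $1$, except that $p_3^{J_1}$ and $p_3^{J_2}$ have rate $\frac12$ in gear $1$. The distinguished timer of an instruction is the control timer of its first line. Unless stated otherwise, an event adds $0$ to a timer and keeps the gear.

A run consists of \emph{rounds}, each beginning in gear $0$ when $b_0$ fires. We list the events of a round of type $f$ with their scheduled times, counted from the start of the round.
\begin{enumerate}
\item At time $j=0,1,2,3$, the timer $b_j$ fires. It sets itself and $p^{f'}_j$, for all types $f'$, to $100$. The timer $b_0$ also sets $w_1,w_2$ to $100$.
\item At a time in $[8,10]$, the control timer $g^f$ fires, which determines the type of the round. It adds $40$ to all control timers and $-80$ to $p^f_0,\dots,p^f_3$.
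\item At time $20+j$, the timer $p^f_j$ fires. It sets itself to $100$, and it sets each $b_k$ with $\phi_f(k)=j$ to $20+k-j$.
\end{enumerate}
The next round then starts at time $40$.

For $f=J_k$ we insert a detour of length $10$ before step 3, and omit the superscript $f$. When $p_0$ fires in gear $0$, it only changes to gear $1$ and adds $10$ to all timers other than $p_k,p_3$. Counting time from this moment:
\begin{itemize}
\item at time $k$, the timer $p_k$ fires and sets $w_k$ to $8-k$;
\item at time $6$, the timer $p_3$ fires and sets $p_k$ to $4+k$;
\item at time $8$, the timer $w_k$ fires and sets $p_3$ to $4$.
\end{itemize}
Each of these three also sets itself to $100$. At time $10$, the timer $p_0$ fires in gear $1$, and $p_j$ has the value $j$ for every $j$. This event returns to gear $0$ and begins step 3.

\medskip\noindent\emph{The control.} A control timer has \emph{priority} $x$ in a round if at the start of the round it is due to fire at time $10+x$. We complete the events by two rules.
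\begin{itemize}
\item In a round whose type is a line $\ell$, step 2 adds a further $-3$ to $g^{f(\ell)}$ and to the control timers of the successors of $\ell$. All other control timers are set in step 3: $g^\ell$ to priority $0$, those of lines to priority $11$, and those of primitives to priority $10$.
\item In a round whose type is a primitive, step 3 sets the control timers of all primitives to priority $10$. Those of lines are not set, so they keep their priorities.
\end{itemize}
To set a timer to priority $x$ means that $p_j^f$ with $j=\phi_f(0)$ sets it to $30-j+x$. There is one exception. Let $\sigma>0$ be a small rational number. If $\ell^<$ belongs to a test of counter $k$, then $g^{\ell^<}$ is set by $p^f_j$ with $j=\phi_f(k)$, to the value $30-j+x-\sigma/2$.

Ignore $\sigma$ for the moment. We say that a line $\ell$ is \emph{ready} if it and its sibling, if any, have priority $-1$, the previously executed line, if any, has priority $0$, all other lines have priority $11$, and all primitives have priority $10$. Suppose that $\ell$ is ready and $g^\ell$ fires first. After $i\ge1$ rounds of type $\ell$, the priority of $\ell$ is $0$, that of $f(\ell)$ is $10-3i$, and that of each successor is $11-3i$. So there are exactly four rounds of type $\ell$, followed by one of type $f(\ell)$, and then the successors of $\ell$ are ready.

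In this schedule, all timers lie in $[1,120]$ after each event, and the only tie for the next event is between siblings. Every timer is set at least once in any seven consecutive rounds. The scheduled initial state lies one time unit before a round: $b_j=1+j$, the first line is ready, and all timers $p^f_j,w_k$ equal $100$.

\medskip\noindent\emph{The exact effect of a round.} Now take a $\delta$-perturbation. In gear $0$ at time $t$, the \emph{due time} of timer $i$ is $\mathrm{due}(i)=t+y_i/r_i^0$. It is constant between events. Define the \emph{registers}, just before a round starts, by
\[a_k=\mathrm{due}(b_k)-\mathrm{due}(b_0)-k\qquad(k=1,2,3).\]
Assume that the events of a round of type $f$ occur in the scheduled order. By a constant we mean a number that depends only on $f$ and the perturbed data.

An event at time $t$ in gear $0$ either adds a constant to a due time or replaces it by $t$ plus a constant. Step 2 sets nothing, so its time is irrelevant. If there is no detour, the new due time of $b_k$ is therefore the old due time of $b_{\phi_f(k)}$ plus a constant. The round thus acts on the registers by an affine map with linear part exactly $\Theta_{\phi_f}$.

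For $f=J_k$, the detour has constant length, because $p_0$ starts from a constant and only receives constant additions. Up to constants, $p_3$ fires at time $a_3r^0_{p_3}/r^1_{p_3}$ of the detour, and $p_k$ and $w_k$ fire at time $a_kr^0_{p_k}/r^1_{p_k}$. Again up to constants, the new registers are therefore $a_k'=\lambda_ka_3$, $a_3'=a_k/\lambda_k$ and $a'_{3-k}=a_{3-k}$, where
\[\lambda_k=\frac{r^1_{p_k}\,r^0_{p_3}}{r^0_{p_k}\,r^1_{p_3}}=2+O(\delta).\]

So the rounds of the six primitive types act as primitives in the sense of Lemma \ref{lem:algebra}, and they act in the same way whichever line calls them. The four rounds of type $\ell$ apply one affine map with linear part $\Theta_{\phi_R}$ four times, so together they act as the identity. Executing $\ell$ therefore applies exactly $f(\ell)$. All translation parts are rational functions of the data and vanish for the unperturbed system, so they are $O(\delta)$.

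\medskip\noindent\emph{The order of events.} All $O$-constants below are absolute. We choose $\sigma$ small and then $\delta$ much smaller than $\sigma$. Then $\psi_k$ maps $[-\sigma,\sigma]$ into $[-\sigma/3,\sigma/3]$, and the constant that $I_k$ and $D_k$ leave in $a_3$ has modulus less than $\sigma$. Start with all timers less than $2\sigma$ away from the scheduled initial state, and with
\[a_1=\psi_1^\nu(x_1),\qquad a_2=x_2,\qquad |a_3|<\sigma,\qquad\text{where } x_1,x_2\in(0.9\sigma,\sigma).\]
These conditions define a nonempty set by strict linear inequalities whose coefficients are computable from $\nu$ and the data. A rational box inside it can be found by search.

We show by induction that the events occur in the scheduled order, and that at the start of each instruction $|a_3|<\sigma$ and $a_k=\psi_k^{m_k}(x_k)$, where $m_k$ is the value of counter $k$. Such registers have modulus at most $\sigma$. An instruction takes a bounded number of rounds, so the registers remain $O(\sigma)$ throughout it. The events of steps 1 and 3 and of the detour, and hence the length of each round, deviate from the schedule by $O(\sigma)$. Every timer was set by one of these events within the last seven rounds, or else the run is at most that old. So all due times, counted from the start of the current round, deviate by $O(\sigma)$. For small $\sigma$ the order of events is kept, and the timers lie in $(\frac12,200)$ after each event.

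It remains to decide the race between siblings. Their control timers were last set in the fourth round of the first line of the test, by the events that set $b_k$ and $b_0$. At the end of that round, the registers have the values that they had at the start of the instruction. Afterwards both timers receive the same additions up to $O(\delta)$. Hence
\[\mathrm{due}(g^{\ell^<})-\mathrm{due}(g^{\ell^>})=a_k-\sigma/2+O(\delta).\]
This is positive if $m_k=0$, since then $a_k>0.9\sigma$. It is negative if $m_k>0$, since then $a_k\le\sigma/3$. So the correct branch is taken, and Lemma \ref{lem:algebra} gives the claimed registers at the start of the next instruction.\done
\end{proof}

\begin{definition}[Switched system]
A \emph{switched system} has finitely many \emph{variables} $x_i\in[0,1]$ and a finite directed graph of \emph{modes} without cycles of length one or two. Each mode $q$ has a velocity vector $w_q$ and an \emph{entry variable} $\ent(q)$. A mode and its successors have pairwise different entry variables, and $w_{p,i}<0<w_{q,i}$ whenever $p\to q$ and $i=\ent(q)$.

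In mode $p$ the variables move with velocity $w_p$ and are stopped at $0$ and $1$. When the entry variable of a successor $q$ reaches $0$, the mode changes to $q$. We only consider runs in which this successor is always unique and every stay in a mode has positive length. A run is \emph{free} if a variable equals $0$ only at the moments at which it causes a change of mode.
\end{definition}

We take one gene with levels $0,1$ for each variable and each mode, and write a discrete state as the set of genes at level $1$. The state $(q,x)$ is identified with the hybrid state in $\{q\}$ in which each variable $i$ is at distance $x_i$ from its threshold and all mode genes are on their thresholds.

\begin{lemma}\label{lem:switch}
For every switched system there are celerity functions $c^0,c^1$ with $c^0(\{q\})_i=c^1(\{q\})_i=-w_{q,i}$ and the following properties. The function $c^1$ is affine, and all values of $c^0$ lie in $[-1,1]$ if all velocities do. For every $c$ near $c^0$, each run of the system with velocities $-c(\{q\})_i$ is the unique trajectory of the HGRN from its initial state. For every $c$ near $c^1$, the same holds for free runs. In both cases, all mode genes are pushed towards their thresholds with speed at least $\frac12$ in every state $\{q\}$.
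\end{lemma}

\begin{proof}
Let $[\cdot]$ denote the truth value, let $i$ range over variables and $g,p,q$ over modes, and let $K>2\max|w_{q,i}|$. Put
\begin{align*}
h_g(d)&=2[\ent(g)\in d]-2\sum_{i\ne\ent(g)}[i\in d]+2\sum_{p\to g}[p\in d]-2\sum_{g\to p}[p\in d],\\
c^1(d)_g&=h_g(d)+3-6[g\in d],\\
c^1(d)_i&=-\sum_q w_{q,i}[q\in d]+K\Big(\sum_q[q\in d]-1\Big).
\end{align*}
The even number $h_g(d)$ does not depend on the level of $g$. So a mode gene on its threshold can cross upwards iff $h_g\ge4$ and downwards iff $h_g\le-4$. If $|h_g|\le2$, it is pushed against the threshold from both sides with speed at least $1$. This is the case in every state $\{p\}$.

Consider a change $p\to q$ with $i=\ent(q)$ in a free run. We claim that the trajectory passes in zero time through the following states.
\[\begin{array}{c|ccccc}
d&\ \{p\}\ &\ \{p,i\}\ &\ \{p,i,q\}\ &\ \{i,q\}\ &\ \{q\}\\ \hline
h_p(d)&0&-2&-4&-4&-2\\
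h_q(d)&2&4&4&2&0\\
\text{sign of }c^1(d)_i\ &+&+&+&-&-
\end{array}\]
By the table, among $p,q,i$ exactly the claimed gene can cross in each of the first four states, and none can in the last. Let $g$ be another mode, and consider the three middle states. If $\ent(g)=i$, then $g$ is a successor of neither $p$ nor $q$, so $h_g\le2$. Otherwise $h_g\le-2+4=2$. So $g$ cannot cross. No other variable is on its threshold, and the claim follows.

To obtain $c^0$, replace the celerity of a variable $j$ by $-1$ in all states that contain $j$ and a second variable, and in all states $\{p,j\}$ for which $j$ is not the entry variable of a successor of $p$. This keeps the table valid. It also prevents every variable from crossing, except the one that causes the change of mode, so freeness is no longer needed. Finally, truncate all values other than the $-w_{q,i}$ in the states $\{q\}$ to $[-1,1]$.

Apart from the velocities, the argument used only the signs of nonzero celerities. It therefore applies to all nearby $c$.\done
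\end{proof}

The timing in the next theorem is what will later keep the remaining genes of a large network out of the way.

\begin{theorem}\label{thm:open}
There are $N\in\mathbb N$ and $d_0\in\{0,1\}^N$ such that for every $\eta\in(0,1)$ there is an open set $U_\eta$ of celerity functions $\{0,1\}^N\to\R^N$ with the following properties.
\begin{enumerate}
\item Every $c\in U_\eta$ defines a Turing-powerful HGRN, with boxes $S_\nu$ in $d_0$.
\item On the trajectories from these boxes, every stay in $d_0$, including the first, lasts at least $1/\eta$, and every absence from $d_0$ lasts at most $1+\eta$. No gene touches the upper boundary of level $1$.
\item $U_\eta$ contains a function with values in $[-1,1]^N$, and it contains an affine function.
\end{enumerate}
\end{theorem}

\begin{proof}
We realize the timer system of Lemma \ref{lem:timer} by a switched system, in two versions $\omega\in\{0,1\}$. Let $\varepsilon>0$ be small and rational. The variables are $x_j=\varepsilon^2y_j$ for the timers $j$, and three further variables $o,u,z$. The modes are $\wait_0,\wait_1$ and, for each event $e=(\mu,i)$, two modes $\clr_e,\add_e$. The arcs, marked with the entry variables, are
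\[\wait_\mu\xrightarrow{\ i\ }\clr_e\xrightarrow{\ u\ }\add_e\xrightarrow{\ z\ }\wait_0\xrightarrow{\ o\ }\wait_1 .\]
Put $\hat v_{e,j}=v_{e,j}+\mu_e$. Put $\hat v_{e,o}=1$ if $\mu_e=1$, and $\hat v_{e,o}=300$ otherwise. With $\kappa_0=-\frac12$ and $\kappa_1=2$, the velocities are
\[\renewcommand{\arraystretch}{1.2}\begin{array}{c|c|c|c|c|c}
&j\notin C_e&j\in C_e&o&u&z\\ \hline
\wait_0&\multicolumn{2}{c|}{-\varepsilon^3}&-\varepsilon^3&\frac12&\frac12\\
\wait_1&\multicolumn{2}{c|}{-\varepsilon r^1_j}&\varepsilon&\frac12&\frac12\\
\clr_e&\varepsilon^2&\kappa_\omega&\kappa_\omega&\ -1\ &\ \varepsilon-1\\
\add_e&\ \varepsilon(\hat v_{e,j}-1)\ &\ \varepsilon\hat v_{e,j}-\omega/\varepsilon\ &\ \varepsilon\hat v_{e,o}-\omega/\varepsilon\ &\frac12&-1
\end{array}\]
This is a switched system. One time unit of the timer system takes time $1/\varepsilon$ in $\wait_0$ and time $\varepsilon$ in $\wait_1$.

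Follow a clean run, and suppose that $u=z=1$ when the event $e$ begins. The mode $\clr_e$ lasts for time $1$. It drives $o$ and the variables in $C_e$ to $\omega$, where they are stopped, raises the other timers by one unit, and leaves $z=\varepsilon$. The mode $\add_e$ lasts for time $\varepsilon$. At its end, the timers in $C_e$ equal $\hat v_{e,j}$, the other timers have gained $\hat v_{e,j}$ in total, and $o=\varepsilon^2\hat v_{e,o}$. Then $\wait_0$ is entered.

If $\mu_e=0$, a timer reaches $0$ before $o$ does. If $\mu_e=1$, then $o$ reaches $0$ after one time unit, which uses up the extra unit in $\hat v_{e,j}$, and the run continues in $\wait_1$. In both cases $u$ and $z$ return to $1$ during $\wait_0$. For $\omega=1$ the run is free.

Now fix $\varepsilon$ and perturb all velocities slightly. Since $u$ and $z$ start at exactly $1$, the durations of $\clr_e$ and $\add_e$ do not depend on the timer values. The variables in $C_e\cup\{o\}$ still reach exactly $\omega$. For $\mu_e=1$, the duration of the following stay in $\wait_0$ is therefore independent of the timer values too. So an event sets the timers in $C_e$ to constants and adds constants to the others. These constants and the rates are rational functions of the velocities, continuous at the unperturbed point. The perturbed switched system thus realizes exactly the clean runs of a $\delta$-perturbation of the timer system, and for $\omega=1$ it does so by free runs.

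Let $d_0=\{\wait_0\}$. Let $U_\eta$ be the union of small neighborhoods of the functions $c^\omega$ that Lemma \ref{lem:switch} gives for the versions $\omega=0,1$. For $\omega=0$ all velocities lie in $[-1,1]$, which proves claim 3. A stay in $d_0$ lasts at least $1/(3\varepsilon)$. An absence consists of at most one stay in $\wait_1$, of length at most $500\varepsilon$, followed by $\clr_e$ and $\add_e$. This gives the time bounds for small $\varepsilon$.

For $S_\nu$, take the scaled box of Lemma \ref{lem:timer}, let $o\in(299\varepsilon^2,301\varepsilon^2)$, and let all other coordinates range over $(0,1)$. During the first stay in $d_0$, the variables $u,z$ reach $1$ and the mode genes reach their thresholds. From then on, genes at level $1$ are on their thresholds, and Lemma \ref{lem:switch} applies. Finally, attach each instruction to the state $\{\clr_{(0,g)}\}$, where $g$ is its distinguished timer.\done
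\end{proof}

\section{Random celerities}\label{sec:random}

A large network may contain $N$ genes whose celerities lie in $U_\eta$ for certain levels of the other genes. This is only useful if none of the other genes ever changes its level.

Fix a set $C$ of $N$ genes, the \emph{core}, and an extreme level $\xi_j\in\{0,L_j\}$ for every $j\notin C$. For $d\in\{0,1\}^C$, let $v_j(d)$ be the celerity of $j$ in the state $(d,\xi)$, counted as positive towards the outer wall of the level $\xi_j$. Let $v_j'(d)$ be the celerity of $j$, with the same sign convention, in the state behind the threshold of $j$.

\begin{lemma}\label{lem:quiet}
Let $\Lambda>0$, and suppose that $d\mapsto(c(d,\xi)_i)_{i\in C}$ belongs to $\Lambda U_\eta$. Suppose also that every $j\notin C$ satisfies one of the following conditions:
\begin{description}
\item[(A)] $v_j(d_0)>\Lambda\eta$, and $v_j(d)>-\Lambda/(1+\eta)$ for all $d$;
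\item[(B)] $v'_j(d)>0$ for all $d$.
\end{description}
Then the HGRN is stably Turing-powerful.
\end{lemma}

\begin{proof}
Start the core in $S_\nu$, and each other gene anywhere inside its level $\xi_j$. As long as these levels are kept, the core behaves as in Theorem \ref{thm:open}, with all times divided by $\Lambda$. Levels above $1$ of the core genes play no role. A gene satisfying (A) reaches its outer wall during every stay in $d_0$, and it moves less than distance $1$ away from it during an absence. So it never reaches its threshold. For a gene satisfying (B), the threshold is never an output boundary. Hence the levels $\xi_j$ are kept forever and no indeterminism arises. The hypotheses are open conditions on $c$, which gives stability.\done
\end{proof}

There are $2^{n-N}$ choices of $\xi$, so we need each gene to satisfy (A) or (B) with probability greater than $\frac12$. Neither condition achieves this alone. However, (A) comes arbitrarily close as $\eta\to0$, and (B) adds an amount that does not depend on $\eta$. As in the probability estimates of \cite{WS}, both signs of a celerity are equally likely in our model.

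\begin{theorem}\label{thm:uniform}
There are $\alpha>0$ and $\beta>1$ with the following property. Let a HGRN have $n>N$ genes with at least two levels each, and let all $c(d)_i$ be independent and uniform in $[-1,1]$. Then it is stably Turing-powerful with probability at least $1-\exp(-\alpha\beta^n)$.
\end{theorem}

\begin{proof}
Put $M=2^N$, $\eta=2^{-M-1}/M$, $\beta=1+2^{-M-1}$ and $\Lambda=1$. Fix $C$ and $\xi$. The core celerities lie in $U_\eta$ with a probability $p$ that is independent of $n$. We have $p>0$ because $U_\eta$ is open and contains a function with values in $[-1,1]^N$.

A gene $j\notin C$ satisfies (A) with probability at least $\frac12(1-M\eta)$. The event that (B) holds and $v_j(d_0)<0$ is disjoint from (A) and has probability $2^{-M-1}$. The sum of these two numbers is $\beta/2$. So the hypotheses of Lemma \ref{lem:quiet} hold for $\xi$ with probability at least $p(\beta/2)^{n-N}$.

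Consider the $2^{n-N-1}$ vectors $\xi$ with an even number of nonzero entries. Different vectors involve different core celerities. If the conditions for two of them involve a common celerity of a gene $j\notin C$, then the two vectors agree outside $j$, so by parity they are equal. The events are therefore independent, and all of them fail with probability at most $\exp(-\frac p2\beta^{n-N})$.\done
\end{proof}

\section{Random influence graphs}\label{sec:induced}

In an induced HGRN, all choices of $\xi$ depend on the same weights, and the advantage over $\frac12$ per gene is only of order $n^{-1/2}$. The second moment method then gives only a constant probability. We raise it to 1 by the small subgraph conditioning method of Robinson and Wormald \cite{RW} and Janson \cite{janson}; see \cite{banerjee} for a version with Gaussian limits.

We use the following result \cite[Theorem 1.1]{NP}. Let $G$ be an $m\times m$ matrix of independent standard Gaussians, and let $X=G/\sqrt m$. Then, as $m\to\infty$, any finitely many of the variables
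\[T_k=(\tr X^k-\E\tr X^k)/\sqrt k\]
converge jointly in distribution to independent standard Gaussians.

\begin{lemma}\label{lem:gauss}
Let $(\vartheta_j^+,\vartheta_j^-)_{j\ge1}$ be independent, identically distributed, square integrable pairs with $\E(\vartheta_j^++\vartheta_j^-)<0$. Independently, let $G$ and $G'$ be matrices of sizes $m\times m$ and $N\times m$ whose entries are independent standard Gaussians. Let $O\subseteq\R^N$ be nonempty, bounded and open. With probability tending to 1 as $m\to\infty$, there is $s\in\{\pm1\}^m$ with
\begin{equation}\label{eq:As}
G's\in O\qquad\text{and}\qquad s_j\sum_{k\ne j}G_{jk}s_k>\vartheta_j^{s_j}\quad\text{for all }j\le m.
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau_j^\pm=\vartheta^\pm_j/\sqrt{m-1}$ and $\tau_j=|\tau_j^+|+|\tau_j^-|$. By the strong law of large numbers there is $\kappa>0$ such that almost surely, for large $m$,
\[\max_{j\le m}\tau_j=o(1),\qquad\sum_{j\le m}\tau_j^2=O(1),\qquad\sum_{j\le m}(\tau_j^++\tau_j^-)\le-\kappa\sqrt m .\]
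It suffices to prove the claim for a fixed sequence with these properties. Note that $\sum_j\tau_j=O(\sqrt m)$.

Let $\zeta=\sqrt{2/\pi}$, and let $p_j^\pm$ be the probability that a standard Gaussian exceeds $\tau_j^\pm$. Then $1/(2p_j^\pm)=1+\zeta\tau_j^\pm+O(\tau_j^2)$. The event $A_s$ in \eqref{eq:As} has probability $p_0\prod_jp_j^{s_j}$, where $p_0=\Prob(G's\in O)\sim\mathrm{vol}(O)(2\pi m)^{-N/2}$. We show that $\Prob(Y=0)\to0$ for
\[Y=2^{-m}\sum_s\mathbf 1_{A_s}/\Prob(A_s).\]

\noindent\emph{Step 1: $\limsup\E Y^2\le e^{-\zeta^2}/(1-\zeta^2)$.}
The second moment is the average over all pairs $s,s'$ of
\[\frac{\Prob(A_s\cap A_{s'})}{\Prob(A_s)\Prob(A_{s'})}=\Pi_0\prod_{j=1}^m\Pi_j ,\]
where $\Pi_0$ comes from $G'$ and $\Pi_j$ from row $j$ of $G$. Put $\sigma_j=s_js_j'$, $q=\frac1m\sum_j\sigma_j$ and $x=q\sqrt m$. We always have $\Pi_0\le1/p_0$. For $|q|<1$, bounding the joint density of $G's$ and $G's'$ by its maximum gives $\Pi_0\le(1+o(1))(1-q^2)^{-N/2}$.

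The two Gaussian variables in row $j$ have correlation $\varrho_j=(\sigma_jqm-1)/(m-1)$, which is at most $\sigma_jq$. Let $\varphi_t$ be the standard bivariate Gaussian density with correlation $t$. The derivative of a quadrant probability with respect to $t$ is the value of $\varphi_t$ at the corner. Hence $\Pi_j=\Pi_j(\varrho_j)$ for the increasing function
\[\Pi_j(\varrho)=1+\frac1{p_j^{s_j}p_j^{s'_j}}\int_0^\varrho\varphi_t\big(\tau_j^{s_j},\tau_j^{s_j'}\big)\,dt .\]
With $\chi(\varrho)=\frac2\pi\arcsin\varrho$ we obtain
\begin{align}
\Pi_j(\varrho)&=1+\chi(\varrho)\big(1+\zeta(\tau_j^{s_j}+\tau_j^{s'_j})+O(\tau_j^2)\big)&&\text{for }|\varrho|\le\tfrac12,\label{eq:small}\\
\Pi_j(\varrho)&=1+\chi(\varrho)+O(\tau_j)&&\text{for all }\varrho.\label{eq:all}
\end{align}
Here \eqref{eq:all} holds because moving the corner to the origin changes the probabilities by $O(\tau_j)$.

The proportion of pairs with a given $q$, multiplied by $\prod_j(1+\sigma_j\chi(q))$, is the probability that a binomial variable with parameters $m$ and $\frac{1+\chi(q)}2$ equals $m\frac{1+q}2$. This probability is at most $e^{-mD}$, where $D$ is the Kullback--Leibler divergence of the Bernoulli distribution with parameter $\frac{1+q}2$ from the one with parameter $\frac{1+\chi(q)}2$. For $|q|\le\frac12$, it is $O(m^{-1/2})e^{-mD}$ by Stirling's formula. We distinguish three ranges of $\theta=1-|q|$.

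\emph{(i) $\theta\le m^{-3/5}$.} Each $s$ has $e^{o(\sqrt m)}$ such partners $s'$, and the ratio is at most $1/\Prob(A_s)$. The contribution tends to $0$, because
\[4^{-m}\sum_s\frac1{\Prob(A_s)}=\frac1{p_0}\prod_j\Big(\frac1{4p_j^+}+\frac1{4p_j^-}\Big)\le\frac1{p_0}\,e^{-\zeta\kappa\sqrt m/2+O(1)}.\]

\emph{(ii) $m^{-3/5}<\theta<\frac12$.} Here $1-|\chi(q)|=\frac2\pi\arccos(1-\theta)\ge0.9\sqrt\theta$. Bounding $D$ from below by the squared Hellinger distance gives
\[D\ge\tfrac12\big(\sqrt{1-|\chi(q)|}-\sqrt\theta\big)^2\ge\sqrt\theta/200 .\]
We apply \eqref{eq:all} at $\varrho=\sigma_jq$. The error terms contribute a factor $\exp O\big(\sum_j\tau_j/(1+\sigma_j\chi(q))\big)$. Only $m\theta/2$ of the denominators are less than $1$, and those are at least $0.9\sqrt\theta$. By the Cauchy--Schwarz inequality the factor is $e^{O(\sqrt m)}$. So this range contributes at most $mp_0^{-1}\exp(-m^{7/10}/200+O(\sqrt m))$, which tends to $0$.

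\emph{(iii) $|q|\le\frac12$.} Here $|\chi(q)|\le\frac23|q|$, so $D\ge q^2/18$ by Pinsker's inequality. By \eqref{eq:small} at $\varrho=\sigma_jq$, one value of $q$ contributes $O(m^{-1/2})e^{-x^2/18+O(|x|)}$. The values of $x$ are $2/\sqrt m$ apart, so the total contribution of $|x|>K$ tends to $0$ as $K\to\infty$, uniformly in $m$.

For $|x|\le K$ we have $\Pi_0\le1+o(1)$, $\sum_j\varrho_j=x^2-1+o(1)$ and $\sum_j\varrho_j^2=x^2+o(1)$. Thus \eqref{eq:small} yields
\[\sum_j\log\Pi_j=\zeta^2(x^2-1)-\frac{\zeta^4x^2}2+\frac{\zeta^3x}{\sqrt m}\sum_j\sigma_j\big(\tau_j^{s_j}+\tau_j^{s'_j}\big)+o(1).\]
The third term is bounded. For a uniformly random pair it tends to $0$ in probability: the vector $(\sigma_j)$ is independent of $s$, and also of $s'$, so both $\sum_j\sigma_j\tau_j^{s_j}$ and $\sum_j\sigma_j\tau_j^{s'_j}$ have second moment $O(1)$. Finally, $x$ converges in distribution to a standard Gaussian $Z$, and $\E\exp((\zeta^2-\zeta^4/2)Z^2)=1/(1-\zeta^2)$. This completes Step 1.

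\medskip\noindent\emph{Step 2: Under the probability measure $Y\,d\Prob$, the $T_k$ with $k\ge2$ converge to independent Gaussians with variance $1$ and means $\mu_k=\zeta^k/\sqrt k$.}
This measure is the uniform mixture of the measures $\Prob(\,\cdot\mid A_s)$, and the following estimates are uniform in $s$. Conjugation by $\mathrm{diag}(s)$ preserves traces and the law of $G$. We may thus assume that we condition on $g_j>\tau_j^{s_j}$ for all $j$, where $g_j=\sum_{k\ne j}G_{jk}/\sqrt{m-1}$.

Let $G$ be unconditioned. Independently, let the $\tilde g_j$ be independent standard Gaussians conditioned to exceed $\tau_j^{s_j}$. Put
\[e=(1,\dots,1)^\top/\sqrt m,\qquad v=(\tilde g-g)/\sqrt{m-1},\qquad\Delta=\mathrm{diag}(v)/\sqrt m .\]
Then $\tilde X=X+ve^\top-\Delta$ has the conditional law of $X$. The operator norm of $X$ and the norm of $v$ are bounded in probability. The Frobenius norm of $\Delta$ and the norm of $v-\tilde g/\sqrt m+Xe$ tend to $0$ in probability.

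For fixed $l\ge1$, every entry of $X^l$ has second moment $O(1/m)$. Indeed, a pair of walks contributes to this moment only if it uses each of its edges at least twice. It then has at most $l$ different edges, and so at most $l-1$ vertices other than the prescribed endpoints. Hence the diagonal of $X^l$ has norm bounded in probability. By orthogonal invariance, it also follows that $y^\top X^ly'\to0$ in probability for vectors $y,y'$ that are independent of $X$ and bounded in probability. Since $\frac1m\sum_j\tilde g_j\to\zeta$, we obtain $e^\top v\to\zeta$ and $e^\top X^lv\to0$ for $l\ge1$.

Now expand $\tr\tilde X^k$. A term with a factor $\Delta$ and a second factor different from $X$ tends to $0$ by the Cauchy--Schwarz inequality for the Frobenius norm. The term $\tr(X^{k-1}\Delta)$ tends to $0$ by the bound on the diagonal. A term without $\Delta$ that contains both $X$ and $ve^\top$ is a product of factors $e^\top X^lv$, at least one of them with $l\ge1$. Therefore $\tr\tilde X^k-\tr X^k\to\zeta^k$ in probability, which proves Step 2.

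\medskip\noindent\emph{Step 3.}
Suppose that $\Prob(Y=0)\ge\varepsilon>0$ along a subsequence. Along a further subsequence, $(Y,T_2,T_3,\dots)$ converges in distribution to some $(Y_\infty,Z_2,Z_3,\dots)$. The $Z_k$ are independent standard Gaussians, and $\Prob(Y_\infty=0)\ge\varepsilon$. By Step 1 the variables $Y$ are uniformly integrable, so Step 2 gives
\[\E(Y_\infty\mid Z_2,\dots,Z_K)=\exp\sum_{k=2}^K(\mu_kZ_k-\mu_k^2/2).\]
Since $\sum_k\mu_k^2<\infty$, the limit $L=\E(Y_\infty\mid Z_2,Z_3,\dots)$ is almost surely positive. Moreover, by Step 1 and Fatou's lemma,
\[\E L^2=\exp\sum_{k\ge2}\frac{\zeta^{2k}}k=\frac{e^{-\zeta^2}}{1-\zeta^2}\ge\E Y_\infty^2 .\]
As $L$ is an orthogonal projection of $Y_\infty$, this forces $Y_\infty=L>0$ almost surely, a contradiction.\done
\end{proof}

\begin{theorem}\label{thm:induced}
Let all $n^2$ weights of an influence graph, including the loops, be independent standard Gaussians. Then the induced HGRN is stably Turing-powerful with probability tending to 1 as $n\to\infty$.
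\end{theorem}

\begin{proof}
Fix a core $C$. For $j\notin C$ and $\gamma\in(0,1)$ put
\[B_j=2\sum_{i\in C}|\rho(i,j)|,\qquad\theta_j=\min\big\{\max(\gamma,\,B_j-1/\gamma),\ B_j+2\rho(j,j)\big\}.\]
As $\gamma\to0$, dominated convergence gives $\E\theta_j\to\E\min\{0,B_j+2\rho(j,j)\}<0$. Fix $\gamma$ with $\E\theta_j<0$, and put $\Lambda=2/\gamma$ and $\eta=\gamma^2/2$. Then $\Lambda\eta=\gamma$ and $\Lambda/(1+\eta)>1/\gamma$.

For any choice of levels $\xi$ outside $C$, we have $|v_j(d)-v_j(d_0)|\le B_j$ and $v_j'(d)=v_j(d)-2\rho(j,j)$. So $v_j(d_0)>\theta_j$ implies (A) or (B). With $s_j=2\xi_j-1$, this inequality reads
\[s_j\sum_{k\notin C\cup\{j\}}\rho(k,j)s_k>\vartheta_j^{s_j},\qquad\vartheta_j^\pm=\theta_j-\rho(j,j)\mp\sum_{i\in C}\rho(i,j)\big(2(d_0)_i-1\big).\]
These pairs $\vartheta_j^\pm$ are independent, identically distributed and square integrable, with mean $\E\theta_j<0$.

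The core celerities are $d\mapsto W(2d-\mathbf 1)+G's$, where $W$ consists of the weights within $C$ and $G'$ of the weights from the other genes into $C$. The open set $\Lambda U_\eta$ contains an affine function. So there are nonempty bounded open sets $O_1$ and $O$, independent of $n$, such that the core celerities lie in $\Lambda U_\eta$ whenever $W\in O_1$ and $G's\in O$.

Apply Lemma \ref{lem:gauss} with $m=n-N$, with $G_{jk}=\rho(k,j)$ for $j\ne k$, and with an independent auxiliary diagonal. With probability tending to 1, there is an $s$ with $G's\in O$ for which every gene outside $C$ satisfies (A) or (B).

Finally, take $K$ disjoint cores. With probability tending to 1, each of them has such an $s$. The $K$ events $W\in O_1$ are independent and have a fixed probability $p>0$. By Lemma \ref{lem:quiet}, the upper limit of the probability of failure is at most $(1-p)^K$. Since $K$ is arbitrary, it is $0$.\done
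\end{proof}

By stability, the weights of such a network can be replaced by nearby rational ones. This answers the first question of \cite{WS} in its original form.

\begin{corollary}\label{cor}
In the models of Theorems \ref{thm:uniform} and \ref{thm:induced}, the random HGRN has the following properties with probability tending to 1 as $n\to\infty$.
\begin{enumerate}
\item It has a discrete state $F$ such that no algorithm decides whether $F$ is reachable from a given open rational box. This includes algorithms that are designed for this one network and can query its celerities to any precision.
\item It has a nonempty open set of hybrid states whose trajectories are deterministic and chaotic and never return to a hybrid state.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that the network is Turing-powerful, and let $F$ be labelled with the halting instruction. A decision algorithm, applied to the boxes $S_\nu$, would compute the halting problem from the celerities, and in the induced case from the weights. The real vectors that compute a given noncomputable set have Lebesgue measure zero \cite{dLMSS,sacks}. Both of our distributions have a density, so this event has probability $0$.

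For the second claim, take $S_0$. The labels along its trajectories are not eventually periodic, so neither are the discrete states. A deterministic trajectory that returns to a hybrid state is eventually periodic, so these trajectories do not return.\done
\end{proof}

In the terminology of \cite{WS}, this chaos is proper.

\section{Conclusion and Further Questions}\label{sec:concl}

Universal computation in HGRNs does not depend on tuned celerities. It holds on an open set of networks, and with probability tending to 1 for uniform random celerities and for complete Gaussian influence graphs with loops. A decision procedure for reachability from boxes can therefore cover only a vanishing fraction of the large networks in these two models.

We leave the following questions open:
\begin{description}
\item[1.)] Can the boxes $S_\nu$ be reached from a random initial state with the help of indeterminism?
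\item[2.)] What is the smallest number of genes for which Turing-powerful HGRNs have positive measure?
\item[3.)] Does Theorem \ref{thm:induced} hold for influence graphs without loops, or for sparse ones?
\item[4.)] Do the results extend to piecewise-affine gene models with degradation, in which the effect of a disturbance on a timer depends on when it occurs?
\end{description}

\end{document}
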